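# How Much Data Must ABC Bayesian Forests Hold Out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABC Bayesian Forests select variables by repeatedly drawing a forest from $s$ observations and checking it against the other $n-s$. The split was introduced to raise the ABC acceptance rate. We show that it also decides whether the method is consistent. Suppose that there are $p$ covariates, the inactive ones exchangeable, and that the regression surface can be approximated with $K$ leaves. When $\log n\ll\log p\le n^{o(1)}$, uniform variable selection consistency has a sharp threshold at a hold-out size of
$$n-s=n\,\frac{\log K}{\log p}.$$
Above the threshold, the algorithm recovers the true model with the usual beta-binomial prior, a fixed acceptance fraction and only $\log n$ simulations. Below it, the algorithm can select polynomially many inactive variables. If the split is drawn once rather than at every iteration, this failure occurs at every training fraction. The main tool is a dimension-free inequality for averages over large, overlapping subsamples.

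**Keywords:** Approximate Bayesian Computation, BART, Data Splitting, Stability Selection, Variable Selection

## 1. Perspectives on Data Splitting in Variable Selection

Bayesian forests have no tractable marginal likelihood, which makes posterior model probabilities hard to compute. Liu, Ročková and Wang (2021), hereafter LRW, address this with Approximate Bayesian Computation (ABC). Each iteration of their algorithm draws a pool of candidate variables and samples a BART forest (Chipman et al., 2010) from the posterior given $s$ random observations. It then scores the forest by simulating the other $n-s$ responses. A variable is selected if at least half of the best-scoring forests use it.

LRW regard the split as a computational device. Their sensitivity analysis finds little dependence on $s$. It also finds little difference between *internal* splitting, redrawn at each iteration, and *predetermined* splitting, drawn once. They suggest that this is because their errors are Gaussian and free of outliers. Their theorems concern the exact posterior under complexity priors, and ABC without splitting when the noise variance is $1/n$. A rigorous treatment of internal splitting is left open. Luo and Daniels (2024) later suggested that the method owes its few false positives mainly to BART itself.

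We ask whether the split matters statistically, and how many observations have to be held out. Even with Gaussian errors, it turns out that the split must be redrawn and that the hold-out has a critical size.

A heuristic explains this size. An inactive variable enters a forest if it improves the log-likelihood by about $\log p$ in one of about $K$ cells. The luckiest of the $Kp$ cell–variable pairs achieves $\log p+\log K$. Deleting a random fraction of the data deletes the same fraction of this improvement. The surplus $\log K$ therefore disappears once that fraction exceeds about $\log K/\log p$.

The closest earlier work is stability selection (Meinshausen and Bühlmann, 2010), from which we borrow the use of exchangeability. Its error bound requires a selection frequency above $1/2$ on half-samples. Shah and Samworth (2013) reach lower frequencies under shape constraints, and Beinrucker et al. (2016) treat smaller disjoint subsamples. The bound of Sun and Melikechi (2026) holds for any base selector but vanishes only when $s/n\to0$.

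These results do not cover the present problem. When 10% of draws are accepted, a selected variable may appear in only 5% of all draws. Moreover, $s/n\to1$ at the threshold. We replace the disjointness of subsamples with the insensitivity of a posterior to any one observation. Posteriors have also been averaged over resampled data for a different purpose, robustness to misspecification (Huggins and Miller, 2023).

Section 2 describes the setting, Section 3 states the results and Section 4 discusses their scope. Proofs are in the Supplemental Materials.

### 1.1. Notation

We write $\|\cdot\|$ for the $L^2$ norm under the covariate distribution, $X_{-j}$ for all covariates but the $j$th, and $\rho=s/n$. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed.

## 2. ABC Bayesian Forests with a Hold-out Sample

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
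$$Y=f_0(X)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1)\ \text{ independent of }X.$$
As in the main theorems of LRW, the variance is known.

### 2.1. Prior Specification

Each covariate has a non-random set of between $1$ and $n$ cutpoints. Given a pool $\mathcal S\subseteq\{1,\dots,p\}$, the prior $\Pi_{\mathcal S}$ is the law of a sum of $T$ independent trees, grown as follows.

A variable in $\mathcal S$ is *available* at a node if one of its cutpoints is interior to that node. A node at depth $d$ with an available variable splits with the default BART probability $\gamma(1+d)^{-2}$, where $\gamma\in(0,1)$. The variable, and then the cutpoint, are chosen uniformly among those available. Empty cells are allowed. Step heights are independent, with a fixed density on $[-B,B]$ that is bounded away from zero, such as a truncated Gaussian.

The pool has the beta-binomial prior used in the simulations of LRW. We draw $\theta$ uniformly on $(0,1)$ and include each variable independently with probability $\theta$.

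### 2.2. The Algorithm

Independently for $m=1,\dots,M$, perform the following steps.

1. Draw a uniform subset $\mathcal I_m\subset\{1,\dots,n\}$ of size $s$, and draw a pool $\mathcal S_m$ from its prior.
2. Draw $f_m$ from the posterior $\Pi_{\mathcal S_m}(\cdot\mid\mathcal I_m)$ given the observations in $\mathcal I_m$.
3. Compute $\epsilon_m^2=\sum_{i\notin\mathcal I_m}\{f_m(X_i)+\varepsilon^\star_{mi}-Y_i\}^2$ with fresh standard normal variables $\varepsilon^\star_{mi}$.

Accept the $\lceil aM\rceil$ draws with the smallest $\epsilon_m$. Let $\pi_j$ be the proportion of accepted forests that split on $j$, and put $\widehat{\mathcal S}=\{j:\pi_j\ge1/2\}$.

This is internal splitting. Predetermined splitting uses one set $\mathcal I$, chosen in advance, for every $m$. The defaults in LRW are $s=n/2$ and $a=0.1$.

### 2.3. Identifiability

**Definition 2.1.** The class $\mathcal P(K)$ consists of all covariate laws, cutpoint sets and functions $f_0$ with the following properties, for some active set $\mathcal S_0$ of size $q$.

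* **(a) Approximation.** The function $f_0$ depends only on $X_{\mathcal S_0}$, and $|f_0|\le TB$. Some forest $f^*$ in the support of $\Pi_{\mathcal S_0}$, with at most $K$ leaves in total, satisfies $\|f^*-f_0\|^2\le K/n$.
* **(b) Signal strength.** $\mathbb E\operatorname{Var}\{f_0(X)\mid X_{-j}\}\ge\delta^2$ for every $j\in\mathcal S_0$.
* **(c) Exchangeability.** The inactive covariates share one cutpoint set, and permuting them leaves the law of $X$ unchanged.

Condition (c) allows inactive covariates to be correlated with each other and with the active ones, as in an equi-correlated design.

Throughout, $T,B,\gamma,q,\delta$ and $a$ are fixed. For fixed $\kappa,c_0\in(0,1)$, we assume
$$K=n^{\kappa+o(1)},\quad p\ge n^{c_0},\quad \log p=n^{o(1)},\quad s\ge c_0n,\quad n-s\to\infty,\quad M\ge\log n. \tag{1}$$

## 3. Variable Selection Consistency

### 3.1. The Case of a Sufficient Hold-out

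**Theorem 3.1.** *Assume (1) and $0<a<1/(q+1)$. Suppose that splitting is internal and that, for some fixed $\eta>0$,*
$$\frac{n-s}{n}\ge(1+\eta)\frac{\log K}{\log p}. \tag{2}$$
*Then $\max_{j\le p}|\pi_j-\mathbb I(j\in\mathcal S_0)|\to0$ in probability, uniformly over $\mathcal P(K)$. In particular, $\sup_{\mathcal P(K)}\mathbb P(\widehat{\mathcal S}\ne\mathcal S_0)\to0$.*

*Proof.* Section S.1.

No complexity prior is needed, the acceptance fraction does not shrink, and the number of simulations does not depend on $p$.

**Example 3.1.** Let the covariates be independent and uniform on $[0,1]$, with cutpoints $i/n$. Let $f_0$ be a fixed $\alpha$-Hölder function, $\alpha\in(0,1]$, that is bounded by $TB$ and depends on each of its $q\le8$ arguments. A regular histogram verifies (a) with $K\asymp n^{q/(2\alpha+q)}$. The default choices $s=\lfloor n/2\rfloor$ and $a=0.1$ are therefore consistent whenever $n^2\le p\le\exp(n^{o(1)})$, whatever the value of $\alpha$. This covers Friedman's benchmark function when $TB\ge30$.

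### 3.2. The Case of a Small Hold-out or a Predetermined Split

For the converse we assume
$$\frac{2}{(q+1)(q+2)}<a<\frac1{q+1}\qquad\text{and}\qquad \delta\le B/3. \tag{3}$$
For $a=0.1$, the first condition reads $4\le q\le8$. The simulations of LRW have $q=5$.

**Theorem 3.2.** *Assume (1) and (3). Suppose that either splitting is predetermined, or splitting is internal and, for some fixed $\eta\in(0,1)$,*
$$\frac{n-s}{s}\le(1-\eta)\frac{\log K}{\log p}. \tag{4}$$
*Then there are $c>0$ and a sequence of members of $\mathcal P(K)$, with independent covariates, along which*
$$\mathbb P\big(|\widehat{\mathcal S}\setminus\mathcal S_0|\ge n^c\big)\to1 .$$

*Proof.* Section S.2.

The failure holds however large $M$ is. Together, the two theorems locate the threshold.

**Corollary 3.1.** *Assume (1), (3) and $\log p/\log n\to\infty$. Suppose that splitting is internal and that $(n-s)\log p/(n\log K)\to t\in[0,\infty]$. Then*
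$$\sup_{\mathcal P(K)}\mathbb P(\widehat{\mathcal S}\neq\mathcal S_0)\longrightarrow\begin{cases}0&\text{if }t>1,\\ 1&\text{if }t<1.\end{cases}$$

*Proof.* If $t>1$, then (2) holds eventually. If $t<1$, then $s/n\to1$, so (4) holds eventually. ∎

**Remark 3.1.** For half-samples, uniform consistency fails when $p\le K^{1-\eta}$ and holds when $p\ge K^{2+\eta}$. Additional exchangeable noise variables can thus make the algorithm consistent.

### 3.3. Why Resplitting Removes False Positives

Theorem 3.1 rests on an inequality that does not involve trees. Let $\xi_1,\dots,\xi_n$ be independent random variables with finite ranges, not necessarily identically distributed. Let $1\le s<n$. For each $\mathcal I$ of size $s$, let $g_{\mathcal I}$ be a $[0,1]$-valued function of $(\xi_i)_{i\in\mathcal I}$, and put $\bar g=\binom ns^{-1}\sum_{\mathcal I}g_{\mathcal I}$.

**Theorem 3.3.** *Suppose that changing one $\xi_i$ changes each $g_{\mathcal I}$ by a factor of at most $e^L$. Then, for all $\tau\in(0,1]$ and $\zeta\in(0,1/2]$,*
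$$\mathbb P(\bar g\ge\tau)^{\,\rho+2\zeta(1-\rho)}\le(8/\tau)^{5(1+L)/\zeta^2}\;\mathbb E\bar g .$$

*Proof.* Section S.3.

Markov's inequality is the corresponding bound with exponent $1$. Theorem 3.3 lowers the exponent to nearly $s/n$ at every threshold $\tau$, with a constant free of $n$.

**Remark 3.2.** The exponent $\rho$ cannot be lowered. Take fair bits and $L=\log n$, and let $g_{\mathcal I}=\exp(-L\sum_{i\in\mathcal I}\xi_i)$. Then $\mathbb P(\bar g\ge\tau)\ge2^{-n}$, while $\mathbb E\bar g\le e\,2^{-s}$.

Some insensitivity is also necessary. For rare Bernoulli variables and $g_{\mathcal I}=\max_{i\in\mathcal I}\xi_i$, we have $\mathbb P(\bar g\ge\rho)\ge\mathbb E\bar g$.

## 4. Discussion

In the proof of Theorem 3.1, the two parts of the algorithm have separate roles. The acceptance step retains the active variables, and for this any diverging hold-out suffices. Resplitting removes the inactive variables, and this determines the required hold-out size. That size can be a vanishing fraction of the sample. By contrast, consistent cross-validation in linear models holds out a fraction tending to one (Shao, 1993).

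The results have several limits.

* They assume exact posterior draws, bounded step heights, fixed cutpoints and known variance.
* Exchangeability excludes autoregressive designs.
* Theorem 3.2 is an asymptotic worst-case statement. Its regression surface varies with $n$, and for $T>1$ the construction uses the bound on step heights. It does not conflict with the small differences that LRW observe at $n=500$.
* For polynomial $p$, conditions (2) and (4) differ by the factor $n/s$. We have not determined the exact threshold in that range.

# Supplemental Materials

## S.1. Proof of Theorem 3.1

All bounds in this section are uniform over $\mathcal P(K)$.

### S.1.1. Posterior Concentration

For a forest $f$, let $N$ be its number of splits and $N_1$ its number of splits on variable $1$. Let $d_v$ be the depth of an internal node $v$, and define
$$h(f)=N+N_1\log|\mathcal S|+\tfrac12\sum_v\log(1+d_v).$$
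The last two terms are needed only in Section S.2. The following lemma uses standard information-theoretic arguments, as in Zhang (2006).

**Lemma S.1.** *Fix $\mathcal S\supseteq\mathcal S_0$ and $\mathcal I$ with $|\mathcal I|=s$. Let $Q$ be the posterior $\Pi_{\mathcal S}(\cdot\mid\mathcal I)$, or this posterior conditioned on not splitting on a given inactive variable. Suppose that a set $\mathcal N$ of forests splitting only on $\mathcal S_0$ satisfies*
$$-\log\Pi_{\mathcal S}(\mathcal N)+n\sup_{f\in\mathcal N}\|f-f_0\|^2\le H .$$
*Then*
$$\mathbb E\int h\,dQ\le H+C,\qquad \mathbb E\int\|f-f_0\|^2\,dQ\le \frac{C(H+1)\log p}{n}.$$
*One can always take $H=CK\log p$.*

*Proof.* Let $\Lambda(f)$ be the likelihood ratio of $f$ to $f_0$ on $\mathcal I$, and let $Z$ be the integral of $\Lambda\,d\Pi_{\mathcal S}$ over the forests allowed by $Q$. Jensen's inequality on $\mathcal N$ gives $\mathbb E\log Z\ge-H$.

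A node that splits at depth $d$ has at least $\max(1,|\mathcal S|-d)\ge|\mathcal S|/(1+d)$ available variables. Let $\psi_d$ be the largest prior expectation of $e^h$ for a subtree rooted at depth $d$. Then
$$\psi_d\le1+e(1+d)^{-3/2}(2+d)\,\psi_{d+1}^2,$$
and $\psi_d=1$ for $d\ge np$. The coefficient of $\psi_{d+1}^2$ is at most $1/4$ beyond an absolute depth $d_0$. Backward induction gives $\psi_{d_0}\le2$, hence $\psi_0\le C$ and $\int e^h\,d\Pi_{\mathcal S}\le C$. Since $\mathbb E\Lambda(f)=1$, two applications of Jensen's inequality give
$$\mathbb E\int h\,dQ\le\mathbb E\log\int e^h\Lambda\,d\Pi_{\mathcal S}-\mathbb E\log Z\le C+H .$$

For the second bound, round the heights of $f$ towards zero to multiples of $1/n$, obtaining $\tilde f$. There are at most $p^{C_1(N+1)}$ rounded forests with $N$ splits. By boundedness,
$$\mathbb E\Lambda(\tilde f)^{1/2}=\big(\mathbb Ee^{-(\tilde f-f_0)^2(X)/8}\big)^s\le e^{-cn\|\tilde f-f_0\|^2}.$$
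Therefore
$$W=\sum_{\tilde f}\Lambda(\tilde f)^{1/2}\,e^{cn\|\tilde f-f_0\|^2}\,p^{-(C_1+1)(N+1)}$$
has $\mathbb EW\le1$. Allowing for the rounding error, every forest satisfies
$$\log\Lambda(f)\le-2cn\|f-f_0\|^2+C(N+1)\log p+2\log W+\frac Cn\sum_{i}|\varepsilon_i| .$$
Integrate against $Q$ and take expectations. The claim follows from $\mathbb E\log W\le0$, the first bound, and
$$\int\log\Lambda\,dQ=\mathrm{KL}(Q\,\|\,\Pi_{\mathcal S})+\log Z\ge\log Z .$$

Finally, let $\mathcal N$ consist of the forests with the partitions of $f^*$ and heights within $n^{-1/2}$ of those of $f^*$. Each split contributes a prior factor of at least $\gamma K^{-2}(np)^{-1}$, and each leaf at least $cn^{-1/2}$. This gives $H=CK\log p$. ∎

### S.1.2. The Acceptance Step

**Lemma S.2.** *Assume (1) and $a<1/(q+1)$. Under either kind of splitting, all but $o_{\mathbb P}(M)$ of the accepted forests split on every active variable.*

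*Proof.* Call iteration $m$ *regular* if
$$\Big|\frac{\epsilon_m^2}{n-s}-2-\|f_m-f_0\|^2\Big|\le\frac{\delta^2}4$$
and, in case $\mathcal S_m\supseteq\mathcal S_0$, also $\|f_m-f_0\|^2\le\delta^2/4$.

Given $\mathcal I_m$, the training data and $f_m$, the summands of $\epsilon_m^2$ are independent, with mean $2+\|f_m-f_0\|^2$ and bounded variance. Chebyshev's inequality and Lemma S.1 show that an iteration is regular with probability tending to one. By Markov's inequality, only $o_{\mathbb P}(M)$ iterations are irregular.

We have $\mathbb P(\mathcal S_m\supseteq\mathcal S_0)=\int_0^1\theta^q\,d\theta>a$. So, with probability tending to one, at least $\lceil aM\rceil$ iterations have $\epsilon_m^2/(n-s)\le2+\delta^2/2$. A forest omitting an active variable has $\|f_m-f_0\|^2\ge\delta^2$ by (b). If its iteration is regular, then $\epsilon_m^2/(n-s)\ge2+3\delta^2/4$, and it is rejected. ∎

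Thus $\pi_j\to1$ in probability for every $j\in\mathcal S_0$.

### S.1.3. False Positives

For $j\notin\mathcal S_0$, average over the pool prior to define
$$g_{j,\mathcal I}=\mathbb E_{\mathcal S}\big[\mathbb I(\mathcal S\supseteq\mathcal S_0)\,\Pi_{\mathcal S}(f\text{ splits on }j\mid\mathcal I)\big].$$
Let $\bar g_j$ be the average of $g_{j,\mathcal I}$ over $\mathcal I$. Lemma S.1 gives $\mathbb E\sum_{j\notin\mathcal S_0}\bar g_j\le CK\log p$.

Let $\mathcal G$ be the $\sigma$-field generated by the responses and the active covariates. By (c) and the symmetry of the priors, $\mu=\mathbb E(\bar g_j\mid\mathcal G)$ does not depend on $j$. Put $R=K\log^2p=Kn^{o(1)}$. With probability tending to one,
$$p\mu\le R,\qquad \max_i|Y_i|\le2\sqrt{\log n},\qquad \sum_{j\notin\mathcal S_0}\bar g_j\le R. \tag{5}$$
The first two events belong to $\mathcal G$.

Let $\xi_i$ record the cell of the cutpoint grid containing the inactive covariates of row $i$. Given $\mathcal G$, the $\xi_i$ are independent. Changing $\xi_i$ changes the log-likelihood of any forest by at most $2TB(|Y_i|+TB)$. It therefore changes any log posterior probability by at most twice that amount. This is the familiar privacy property of posterior sampling (Wang et al., 2015).

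On the first two events in (5), Theorem 3.3 thus applies conditionally on $\mathcal G$, with $L=O(\sqrt{\log n})$. Fix $\zeta$ with $(1-2\zeta)(1+\eta)>1$, and write $\varrho=1-(1-2\zeta)(1-\rho)\le1$. For every fixed $\tau$,
$$\mathbb P\Big(\max_{j\notin\mathcal S_0}\bar g_j\ge\tau\,\Big|\,\mathcal G\Big)\le p\Big(\frac{n^{o(1)}K}{p}\Big)^{1/\varrho}=\Big(n^{o(1)}K\,p^{-(1-2\zeta)(1-\rho)}\Big)^{1/\varrho},$$
which tends to zero by (2).

It remains to control the Monte Carlo error. Fix $u\in(0,1)$, and take $\tau=ue^{-1-1/u}$ and $l=\lceil uM\rceil$. Given the data, the number of iterations with $\mathcal S_m\supseteq\mathcal S_0$ whose forest splits on $j$ is $\mathrm{Bin}(M,\bar g_j)$. If $\bar g_j\le\tau$, this number reaches $l$ with probability at most
$$(e\bar g_j/u)^{l}\le(e\bar g_j/u)\,e^{-(l-1)/u}\le C_u\,\bar g_j\,e^{-M}.$$
On (5), the sum of these bounds over $j$ is at most $C_uR/n\to0$.

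By Lemma S.2, only $o_{\mathbb P}(M)$ accepted iterations have $\mathcal S_m\not\supseteq\mathcal S_0$. Hence $\max_{j\notin\mathcal S_0}\pi_j\le u/a+o_{\mathbb P}(1)$. Since $u$ is arbitrary, the theorem follows. ∎

## S.2. Proof of Theorem 3.2

### S.2.1. Construction

Put $k=2\lfloor K/(4T)\rfloor$ and $r=\lceil\log^4p\rceil$. Then $\log r=o(\log n)$ and $kr=o(n)$.

Let $X_1$ take the levels $0,\dots,k+1$, with cutpoints at the half-integers between them. Each of the levels $1,\dots,k$ has probability $r/n$, and the other two levels share the remainder equally. Let $X_2,\dots,X_p$ be independent uniform signs, independent of $X_1$, each with cutpoint $0$. With $A=(T-\frac12)B$, define
$$f_0(x)=\begin{cases}A(-1)^{x_1}&\text{if }x_1\ge1,\\ A\,x_2\cdots x_q&\text{if }x_1=0.\end{cases}$$

This is a sum of $T$ identical trees with heights $\pm A/T$, and it has at most $K$ leaves in total. For $j\in\mathcal S_0=\{1,\dots,q\}$, the quantity in (b) is at least $A^2/2-o(1)\ge B^2/8-o(1)$. So the model belongs to $\mathcal P(K)$ for large $n$.

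### S.2.2. The Posterior Isolates Most Levels

Let $D=\lceil\exp\sqrt{\log r\,\log n}\,\rceil=n^{o(1)}$. Let $\mathcal T_\ell$ be the set of forests in which the slab $\{x_1=\ell\}$ is a node of depth at most $D$ in every tree. For $j>q$, let $Q^j$ be $\Pi_{\mathcal S}(\cdot\mid\mathcal I)$ conditioned on not splitting on $j$. Note that $Q^j$ does not depend on column $j$ of the data.

**Lemma S.3.** *Uniformly in $j>q$, in $\mathcal I$, and in $\mathcal S\supseteq\mathcal S_0$ with $|\mathcal S|\ge\sqrt p$,*
$$\frac1k\sum_{\ell=1}^k\mathbb E\,Q^j(\mathcal T_\ell^c)\to0 .$$

*Proof.* We first sharpen $H$. In each tree, separate the $k+2$ levels by balanced bisection, and then split level $0$ on $x_2,\dots,x_q$.

A bisection of a node containing $w$ levels has prior probability at least $c/(w|\mathcal S|\log^2n)$, and the sum of $\log w$ over the tree is $O(k)$. The remaining splits have total log prior probability at least $-C\log p=-o(k)$. Take heights within $r^{-1/2}$ of their targets on levels $1,\dots,k$, and within $n^{-1/2}$ elsewhere. These forests have $n\|f-f_0\|^2\le Ck$. Hence Lemma S.1 applies with
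$$H=Tk\log|\mathcal S|+Ck\log r .$$

Now consider the $T(k-1)$ pairs consisting of a tree and a cutpoint $\ell+\frac12$, $1\le\ell<k$. Call a pair

* *clean* if the tree uses the cutpoint at a node all of whose ancestors split on $x_1$;
* *repeated* if the tree uses the cutpoint at least twice;
* *defective* if it is neither clean nor repeated.

Let $V$ count the defective pairs and $V'$ the repeated pairs.

For a defective pair, the cutpoint is either unused or used only once, below a split on a sign variable. The tree therefore puts $(\ell,x_{-1})$ and $(\ell+1,x_{-1})$ in the same leaf for a set of $x_{-1}$ of probability at least $1/2$. Between two such points, $f$ changes by at most $2(T-1)B$, while $f_0$ changes by $(2T-1)B$. So $|f-f_0|\ge B/2$ at one of them. Each level is involved in at most $2T$ pairs, whence $V\le C(n/r)\|f-f_0\|^2$. Lemma S.1 gives
$$\mathbb E\int V\,dQ^j\le Ck/\log^2p .$$

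Since $N_1\ge T(k-1)-V+V'$, the first bound of Lemma S.1 now yields
$$\mathbb E\int\Big\{V'\log|\mathcal S|+\tfrac12\sum_v\log(1+d_v)\Big\}\,dQ^j\le Ck\log r .$$
Both $\log|\mathcal S|$ and $\log D$ are of larger order than $\log r$. So the expected number of pairs that are not clean is $o(k)$, and so is the expected number of splits at depth $D$ or more.

Finally, suppose that in every tree both cutpoints $\ell\pm\frac12$ are clean and are used only at depths below $D$. Then the forest belongs to $\mathcal T_\ell$. Each exceptional pair or split affects at most two levels, which proves the lemma. ∎

### S.2.3. The Odds of a Spurious Split

Let $J_\ell$ be the set of rows with $X_{i1}=\ell$. Under predetermined splitting, include only the training rows. By Chernoff's bound, the event
$$\mathcal E=\{c_0r/2\le|J_\ell|\le2r\ \text{ for }\ell=1,\dots,k\}$$
has probability tending to one. Fix $\ell$, $j>q$, $\mathcal I$ and $\mathcal S\supseteq\mathcal S_0\cup\{j\}$.

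On $\mathcal T_\ell$, the prior and the likelihood both factorize into a part outside the slab and a part inside it. The inside factor depends on the outside only through the depths $\mathbf d\in\{0,\dots,D\}^T$ of the slab in the $T$ trees. Let $Z_{\mathbf d}$ be the prior integral of the likelihood ratio on $\mathcal I\cap J_\ell$, taken over the inside subtrees that do not split on $j$. Then $Z^*=\sum_{\mathbf d}Z_{\mathbf d}$ does not depend on column $j$, and $\mathbb EZ^*\le(D+1)^T$.

Compare this with the inside configuration in which the first tree splits once, on $j$, and the other trees stop. Its prior probability is at least $c(1+D)^{-2}p^{-1}$. For $0\le\beta\le B/(4T)$, it represents $f_0+\beta x_j$ on the slab, using $T+1$ heights at distance at least $B/(4T)$ from $\pm B$.

Integrate over the box of radius $r^{-1/2}$ around these heights and apply Jensen's inequality. The linear term of the log-likelihood averages to zero, and the quadratic term is bounded on $\mathcal E$. The inside factor of this configuration is therefore at least $n^{-o(1)}p^{-1}e^{\Gamma}$, where
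$$\Gamma=\beta\sum_{i\in\mathcal I\cap J_\ell}\varepsilon_iX_{ij}-\frac{\beta^2}2|\mathcal I\cap J_\ell| .$$
Integrating over the outside parts that do not split on $j$, we obtain, on $\mathcal E$,
$$\frac{\Pi_{\mathcal S}(f\text{ splits on }j\mid\mathcal I)}{\Pi_{\mathcal S}(f\text{ does not split on }j\mid\mathcal I)}\ge n^{-o(1)}\,\frac{Q^j(\mathcal T_\ell)}{Z^*}\,\frac{e^{\Gamma}}{p}. \tag{6}$$

### S.2.4. Lucky Variables

Fix $0<\omega<\min(\eta,c_0)$, reading $\eta=1$ for predetermined splitting. Define
$$z^2=2\log p+2(1-\omega)\log k,\qquad G_{\ell j}=|J_\ell|^{-1/2}\sum_{i\in J_\ell}\varepsilon_iX_{ij}.$$
For $1\le\ell\le k$ and $j>q$, call $(\ell,j)$ *lucky* if $G_{\ell j}\ge z$.

Condition on the first column, and suppose that $\mathcal E$ holds. Each $G_{\ell j}$ is then standard normal, so a pair is lucky with probability $P_1\asymp z^{-1}e^{-z^2/2}$. The expected number of lucky pairs is
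$$\lambda_n=k(p-q)P_1=k^{\omega-o(1)},$$
which diverges and is $o(p)$.

Given all the covariates, $G_{\ell j}$ and $G_{\ell j'}$ are jointly normal. For $j\neq j'$, their correlation $\chi$ is an average of $|J_\ell|$ independent signs. If $|\chi|\le1/2$, their density is bounded, and tilting it by $e^{z(G_{\ell j}+G_{\ell j'})}$ shows that both exceed $z$ with probability at most $Cz^{-2}e^{-z^2+z^2\chi}$. Moreover,
$$\mathbb Ee^{z^2\chi}\le e^{z^4/(2|J_\ell|)}\le C,\qquad \mathbb P(|\chi|>1/2)\le2e^{-|J_\ell|/8}=o(P_1^2).$$
Consequently, still conditionally on the first column,
$$\mathbb P(G_{\ell j}\ge z,\ G_{\ell j'}\ge z)\le CP_1^2. \tag{7}$$

Different levels are conditionally independent, so the number of lucky pairs has variance at most $\lambda_n+C\lambda_n^2/k$. The expected number of pairs of lucky pairs sharing a variable is at most $\lambda_n^2/(p-q)=o(\lambda_n)$. The lucky pairs therefore involve $(1+o_{\mathbb P}(1))\lambda_n$ distinct variables.

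### S.2.5. Lucky Variables Survive the Split

Let $(\mathcal I,\mathcal S)$ now be the split and pool of one iteration. Let $F_{\ell j}$ be the event that $\mathcal S\supseteq\mathcal S_0\cup\{j\}$ and that either $Q^j(\mathcal T_\ell)<1/2$ or $Z^*>(D+1)^T\log n$. The size $|\mathcal S|$ is uniform on $\{0,\dots,p\}$, so $\mathbb P(|\mathcal S|<\sqrt p)\to0$. Lemma S.3 and Markov's inequality then give $k^{-1}\sum_\ell\mathbb P(F_{\ell j})\to0$.

The event $F_{\ell j}$ does not involve column $j$. Let $\varpi$ be the conditional probability that $(\ell,j)$ is lucky, given $(\mathcal I,\mathcal S)$ and all data other than that column. It depends only on the errors and the first column, and (7) says that $\mathbb E(\varpi^2\,\mathbb I_{\mathcal E})\le CP_1^2$. By the Cauchy–Schwarz inequality,
$$\sum_{\ell,j}\mathbb P\big(\mathcal E,\ F_{\ell j},\ (\ell,j)\text{ lucky}\big)\le CP_1\sum_{\ell,j}\mathbb P(F_{\ell j})^{1/2}=o(\lambda_n). \tag{8}$$

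Next we bound $\Gamma$, taking $\beta=z|J_\ell|^{-1/2}=o(1)$. Write $\hat\rho=|\mathcal I\cap J_\ell|/|J_\ell|$. Then
$$|J_\ell|^{-1/2}\sum_{i\in\mathcal I\cap J_\ell}\varepsilon_iX_{ij}=\hat\rho\,G_{\ell j}+\sqrt{\hat\rho(1-\hat\rho)}\;G',$$
where $G'$ is standard normal and, given the first column, $\hat\rho$, $G_{\ell j}$ and $G'$ are independent. For a lucky pair,
$$\Gamma\ge\hat\rho z^2/2-z\sqrt{1-\hat\rho}\;|G'| .$$

Under predetermined splitting, $\hat\rho=1$, so $\Gamma-\log p\ge(1-\omega)\log k$.

Under internal splitting, $\hat\rho$ has mean $\rho$ and variance $O(1/r)$. Also $z^2(1-\rho)=O(\log n)$ by (4). Conditionally on $\mathcal E$ and on the pair being lucky, it follows that
$$\begin{aligned}\Gamma-\log p&\ge\rho\Big\{(1-\omega)\log k-\frac{n-s}{s}\log p\Big\}-O_{\mathbb P}\big(\sqrt{\log n}\big)\\ &\ge\{c_0(\eta-\omega)-o_{\mathbb P}(1)\}\log K .\end{aligned}$$

In both cases, $e^\Gamma/p\ge n^c$ with conditional probability tending to one. When this holds and $F_{\ell j}$ fails, the odds in (6) are at least $n^{c-o(1)}$.

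Say that an iteration *misses* $j$ if its pool contains $\mathcal S_0\cup\{j\}$ but its forest does not split on $j$. Together with (8), we have shown that
$$\sum_{\ell,j}\mathbb P\big(\mathcal E,\ (\ell,j)\text{ lucky},\ \text{iteration }m\text{ misses }j\big)=o(\lambda_n). \tag{9}$$

### S.2.6. Counting the Accepted Forests

A pool contains $\mathcal S_0$ but not $j$ with probability
$$a_0=\int_0^1\theta^q(1-\theta)\,d\theta=\frac1{(q+1)(q+2)}.$$
By (3), we can fix $u>0$ with $a_0+3u<a/2$.

By (9) and Markov's inequality, all but $o_{\mathbb P}(\lambda_n)$ lucky pairs $(\ell,j)$ have at most $uM$ iterations that miss $j$. The pools are independent of the data. So, by Chebyshev's and Markov's inequalities, all but $o_{\mathbb P}(\lambda_n)$ lucky pairs have at most $(a_0+u)M$ pools that contain $\mathcal S_0$ but not $j$. By Lemma S.2, with probability tending to one, at most $uM$ accepted pools fail to contain $\mathcal S_0$.

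For each remaining lucky pair, at most $(a_0+3u)M<aM/2$ accepted forests omit $j$, so $j\in\widehat{\mathcal S}$. Therefore $|\widehat{\mathcal S}\setminus\mathcal S_0|\ge(1-o_{\mathbb P}(1))\lambda_n$, where $\lambda_n=n^{\kappa\omega+o(1)}$. ∎

## S.3. Proof of Theorem 3.3

Two ideas are borrowed. Enlarging a set in Hamming distance comes from the blowing-up method (Ahlswede et al., 1976). Following a log-density along a filtration, under the tilted law, is in the spirit of Eldan and Lee (2018).

### S.3.1. A Tilted Measure

Let $P=\prod_iP_i$ be the law of $\xi=(\xi_1,\dots,\xi_n)$, and let $\mathcal A=\{\bar g\ge\tau\}$. We may assume that $P$ has full support and that $P(\mathcal A)=e^{-t}>0$. Write $\mathbb E\bar g=e^{-u}$.

Let $d(x)$ be the Hamming distance from $x$ to $\mathcal A$. Put $\lambda=L+L/\zeta$, and let $\nu$ be the probability measure proportional to $e^{-\lambda d}P$. For $J\subseteq\{1,\dots,n\}$, define
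$$D_J=-\log\mathbb E_P\big(e^{-\lambda d}\mid\xi_J\big)\ge0 .$$
Then $D_\emptyset\le t$, and under $\nu$ the vector $\xi_J$ has density $e^{D_\emptyset-D_J}$ with respect to its law under $P$.

Since $\bar g\ge\tau e^{-Ld}$,
$$\mathbb E_\nu e^{Ld/\zeta}=e^{D_\emptyset}\,\mathbb E_Pe^{-Ld}\le e^{t-u}/\tau .$$
So $Ld\le\zeta\{t-u+\log(2/\tau)\}$ with $\nu$-probability at least $1/2$.

At any point of $\mathcal A$, a fraction at least $\tau/2$ of the sets $\mathcal I$ have $g_{\mathcal I}\ge\tau/2$. Apply this at a point of $\mathcal A$ nearest to $\xi$. If $\xi\sim\nu$ and $\mathcal I$ is uniform and independent of $\xi$, then with probability at least $\tau/4$,
$$\log g_{\mathcal I}\ge-\zeta(t-u)-(1+\zeta)\log(2/\tau). \tag{10}$$

### S.3.2. Revealing the Observations in Random Order

Reveal the coordinates of $\xi\sim\nu$ in an independent uniform order. Let $J_k$ be the set of the first $k$ indices, write $D_k=D_{J_k}$, and take $\mathcal I=J_s$. Let $\mathbb E_k$ denote expectation given the first $k$ indices and their values.

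The increment $\Delta=D_k-D_{k+1}$ is the log conditional density of the next coordinate relative to its law under $P$. Hence $\mathbb E_ke^{-\Delta}=1$. Also $|\Delta|\le\lambda$, because changing one coordinate changes $d$ by at most one.

The unrevealed coordinates have joint conditional density $e^{D_k-\lambda d}\le e^{D_k}$. Their relative entropy with respect to the product measure is thus at most $D_k$. This relative entropy is at least the sum of the $n-k$ marginal relative entropies. Therefore
$$\mathbb E_k\Delta\le\frac{D_k}{n-k}.$$

Put $b=2+\lambda$. For $x\le\lambda$ we have $x^2\le b(e^{-x}-1+x)$, so $\mathbb E_k\Delta^2\le b\,\mathbb E_k\Delta$. Using $e^y\le1+y+y^2$ for $y\le1$, we obtain, for $0\le\phi\le1/b$,
$$\mathbb E_ke^{-\phi D_{k+1}}\le\exp\Big\{-\phi\Big(1-\frac{1+b\phi}{n-k}\Big)D_k\Big\}.$$

Set $\phi_s=\zeta/(2b)$, and define $\phi_{s-1},\dots,\phi_0$ by
$$(n-k)\phi_k=(n-k-1)\phi_{k+1}-b\phi_{k+1}^2 .$$
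Then $0<\phi_k\le\phi_s(n-s)/(n-k)$, and $(e^{-\phi_kD_k})_{k\le s}$ is a supermartingale. Summing the recursion and using $\sum_{l\ge n-s}l^{-2}\le2/(n-s)$ gives
$$n\phi_0=(n-s)\phi_s-b\sum_{k=1}^s\phi_k^2\ge(1-\zeta)(n-s)\phi_s .$$

By Markov's inequality, $\phi_sD_s\ge\phi_0D_0-\log(8/\tau)$ with probability at least $1-\tau/8$. Since $0\le D_0\le t$, this event implies
$$D_s-D_0\ge-\{1-(1-\zeta)(1-\rho)\}\,t-\frac{2b}{\zeta}\log\frac8\tau. \tag{11}$$

### S.3.3. Conclusion

Inequalities (10) and (11) hold together with probability at least $\tau/8$. Because $g_{\mathcal I}$ depends only on $\xi_{\mathcal I}$, changing measure gives
$$e^{-u}=\mathbb E_{\nu,\mathcal I}\big(g_{\mathcal I}\,e^{D_s-D_0}\big).$$
Restricting the expectation to that joint event and taking logarithms,
$$(1+\zeta)u\le(1+\zeta)t-(1-\zeta)(1-\rho)t+\Big(3+\frac{2b}\zeta\Big)\log\frac8\tau .$$
Finally, $(1-\zeta)/(1+\zeta)\ge1-2\zeta$ and $3+2b/\zeta\le5(1+L)/\zeta^2$. Hence
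$$u\le\{\rho+2\zeta(1-\rho)\}\,t+\frac{5(1+L)}{\zeta^2}\log\frac8\tau,$$
which is the assertion. ∎
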